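# Model-Based Adaptation in a Tractable Description Logic: Complexity and Expressive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adapting a case described in a description logic amounts to revising an ABox under a TBox that stays unchanged. Chang, Sattler and Gu examined four model-based semantics for this task in $\mathcal{EL}_\bot$ and set them aside on the evidence of an example. We determine the complexity of all four, for general TBoxes and a countably infinite domain with standard names. If changed symbols are minimized, instance checking after revision is coNP-complete for set inclusion and $\Theta^p_2$-complete for cardinality. If changed atoms are counted (Dalal's semantics), it is ExpTime-complete. If they are compared by inclusion (Satoh's semantics), it is undecidable and $\Pi^1_1$-complete, even for one fixed revision problem. We also compare results by the $\mathcal{EL}_\bot$ concept assertions they entail, allowing auxiliary names. In this sense the symbol-based semantics have exactly the expressive power of $\mathcal{EL}_\bot$, and Dalal's semantics has exactly that of $\mathcal{ALCO}$. A result of Satoh's semantics need not be captured by any recursively enumerable first-order theory.

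## 1 Introduction

Description logics (DLs) of the $\mathcal{EL}$ family describe relational structures and still admit polynomial-time reasoning [1]. This makes them attractive for case-based reasoning, where a stored solution has to be adapted to a new problem. Lieber [18] modelled adaptation as belief revision. Chang, Sattler and Gu [8] carried this view over to $\mathcal{EL}_\bot$ and asked for an operator that ignores syntax and changes as little as possible.

Two kinds of operators are available. *Formula-based* ones keep as many consequences of the old ABox as they can. For $\mathcal{EL}$ they have since been developed into a theory of optimal repairs [3,4]. *Model-based* ones select the models of the new information that are closest to the models of the old. They are syntax-independent by definition, and in propositional logic they include the operators of Dalal [9] and Satoh [24]. At the ABox level they have mainly been studied for *DL-Lite* [17,25].

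In [8], four model-based semantics are tried on one $\mathcal{EL}_\bot$ example. The two that compare symbols give a result that no finite family of ABoxes over the given signature describes. The two that compare atoms give an unexpected role assertion $R(a,a)$. This leaves open whether one can compute with these semantics at all, and which language their results require. We show that the unexpected assertion has a general cause: minimizing a change creates nominals, and nominals created in this way give disjunction.

We make three contributions, summarized in the table below. Firstly, we give tight bounds for the symbol-based semantics and show that their instance consequences are always those of a computable $\mathcal{EL}_\bot$ ABox with additional individuals. Secondly, we give an optimal decision procedure for Dalal's semantics, which also covers $\mathcal{ALC}$. We prove that a single revision in $\mathcal{EL}_\bot$ produces exactly the instance theories of $\mathcal{ALCO}$. Finally, we prove that Satoh's semantics is $\Pi^1_1$-complete, so that no algorithm and no effective proof system captures it. The last two contributions are the main ones.

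| What is minimized | Semantics | Instance checking | Instance theories of results |
|---|---|---|---|
| set of changed symbols | $\mathcal G^s_\subseteq$ | coNP-complete | those of $\mathcal{EL}_\bot$ |
| number of changed symbols | $\mathcal G^s_\sharp$ | $\Theta^p_2$-complete | those of $\mathcal{EL}_\bot$ |
| number of changed atoms | $\mathcal G^a_\sharp$ | ExpTime-complete | those of $\mathcal{ALCO}$ |
| set of changed atoms | $\mathcal G^a_\subseteq$ | $\Pi^1_1$-complete | can encode any $\Pi^1_1$ set |

All proofs are in the Appendix.

## 2 The Description Logics $\mathcal{EL}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCO}$

Concepts of $\mathcal{EL}_\bot$ are formed from concept names, $\top$ and $\bot$ by $C\sqcap C'$ and $\exists r.C$. The logic $\mathcal{ALC}$ adds negation, and $\mathcal{ALCO}$ further adds *nominals* $\{a\}$. A *TBox* is a finite set of general concept inclusions (GCIs) $C\sqsubseteq C'$. An *ABox* is a finite set of assertions $C(a)$ and $r(a,b)$, where $C$ may be complex. A *knowledge base* (KB) consists of a TBox and an ABox. The semantics is the usual one, with unique names [2]. We write $\exists r^n.C$ for $n$ nested restrictions.

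We use three known facts.

- **(F1)** Consistency and instance checking in $\mathcal{EL}_\bot$ take polynomial time, also with role inclusions $r_1\circ\dots\circ r_k\sqsubseteq r$ [1].
- **(F2)** From a consistent $\mathcal{EL}_\bot$ KB one can compute a finite *canonical model*. It satisfies exactly those $\mathcal{EL}_\bot$ concept assertions about the individuals of the KB that the KB entails [20].
- **(F3)** Satisfiability of $\mathcal{ALC}$ TBoxes is ExpTime-hard [2].

The class $\Theta^p_2$ is polynomial time with logarithmically many calls to an NP oracle. A set of integers is $\Sigma^1_1$ if it is definable by an arithmetical formula preceded by existential set quantifiers. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$. A $\Pi^1_1$-complete set is not arithmetical, and in particular not recursively enumerable.

## 3 Formalization of Model-Based Adaptation

**Definition 1.** An *adaptation setting* is a triple $\mathcal{AS}=(\mathcal T,\mathcal A,\mathcal N)$ of a TBox and two ABoxes such that $\langle\mathcal T,\mathcal A\rangle$ and $\langle\mathcal T,\mathcal N\rangle$ are both consistent. Its concept and role names form the set $\Sigma$, and its individual names form the set $\mathit{Ind}$, which we assume to be nonempty.

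Here $\mathcal A$ is the retrieved solution and $\mathcal N$ is the target problem. Settings are in $\mathcal{EL}_\bot$ unless stated otherwise.

As in [25], the interpretations being compared share a countably infinite domain $\Delta\supseteq\mathit{Ind}$, and each individual name denotes itself. For $\mathcal{ALC}$ KBs this convention affects neither consistency nor instance checking. We identify an interpretation with its set of true *atoms* $A(x)$ and $r(x,y)$ over $\Sigma$. Role atoms are also called *edges*.

**Definition 2.** A *pair* $(\mathcal I,\mathcal J)$ consists of a model $\mathcal I$ of $\langle\mathcal T,\mathcal A\rangle$ and a model $\mathcal J$ of $\langle\mathcal T,\mathcal N\rangle$. Its *difference* is the symmetric difference $\mathcal I\ominus\mathcal J$. A pair is *optimal*

- under $\mathcal G^a_\subseteq$, if its difference is inclusion-minimal among all pairs;
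- under $\mathcal G^a_\sharp$, if its difference has least cardinality among all pairs;
- under $\mathcal G^s_\subseteq$ or $\mathcal G^s_\sharp$, if the corresponding condition holds for the set of concept and role names occurring in its difference.

The *result* of $\mathcal{AS}$ is the set of second components of optimal pairs. A concept assertion over $\Sigma$ and $\mathit{Ind}$ is a *consequence* of $\mathcal{AS}$ if it holds throughout the result. *Instance checking* is the problem of deciding this, given the setting and the assertion.

These are the four semantics considered in [8].

**Proposition 1.** *Every $\mathcal{ALC}$ setting has a pair whose difference is finite and of polynomial size. Hence its result is nonempty under all four semantics.*

The result satisfies $\mathcal N$ and depends only on the models of the two KBs. It is the set of models of $\langle\mathcal T,\mathcal A\cup\mathcal N\rangle$ whenever that KB is consistent. So the requirements R1–R4 of [8] hold at the level of models.

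**Example 1** (from [8]). Let $\mathcal T=\{A\sqsubseteq\exists R.A,\ A\sqsubseteq C,\ E\sqcap\exists R.A\sqsubseteq\bot\}$, $\mathcal A=\{A(a)\}$ and $\mathcal N=\{E(a)\}$. Every difference contains $A(a)$ and $E(a)$, and these two atoms suffice. Take a pair with exactly this difference. Then $a$ has an $R$-successor that belongs to $A$ in $\mathcal I$ but not in $\mathcal J$. Only $a$ has this property, so $R(a,a)$ holds. The condition "in $A$ before but not afterwards" acts as the nominal $\{a\}$. ∎

To compare results with KBs, we look at the instance queries they answer.

**Definition 3.** Let $\sigma$ be a finite set of concept, role and individual names occurring in a KB or a setting. Its *$\sigma$-theory* is the set of $\mathcal{EL}_\bot$ concept assertions over $\sigma$ that the KB entails, or that are consequences of the setting. A semantics *has the expressive power of* a logic $\mathcal L$ if, for every $\sigma$, the $\sigma$-theories of $\mathcal{EL}_\bot$ settings are exactly the $\sigma$-theories of consistent $\mathcal L$ KBs.

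Names outside $\sigma$ are allowed on both sides. This is more liberal than the notion in [8], which requires the same models and no new names. Inexpressibility in our sense is therefore the stronger statement.

## 4 Symbol-Based Semantics

For $\Sigma_0\subseteq\Sigma$, let $\mathcal K_{\Sigma_0}$ be the union of $\langle\mathcal T,\mathcal N\rangle$ with a copy of $\langle\mathcal T,\mathcal A\rangle$ in which the names in $\Sigma_0$ are replaced by fresh ones. Its models correspond to the pairs that differ only on $\Sigma_0$. This gives the following two theorems.

**Theorem 1.** *Instance checking is coNP-complete under $\mathcal G^s_\subseteq$ and $\Theta^p_2$-complete under $\mathcal G^s_\sharp$. The upper bounds also hold with role inclusions, and the lower bounds hold without roles.*

**Theorem 2.** *Both $\mathcal G^s_\subseteq$ and $\mathcal G^s_\sharp$ have the expressive power of $\mathcal{EL}_\bot$. From a setting one can compute an ABox $\mathcal A'$, using additional individuals but no additional concept or role names, such that $\langle\mathcal T,\mathcal A'\rangle$ has the same $(\Sigma\cup\mathit{Ind})$-theory as the setting.*

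## 5 Atom-Based Semantics

### 5.1 Counting Changed Atoms

We first turn Example 1 into a general construction. Every $\mathcal{ALCO}$ KB can be written as a single GCI $\mathcal O=\{\top\sqsubseteq E_0\}$, where $E_0$ is built from concept names, nominals, $\neg$, $\sqcap$ and $\exists$. Let $\mathit{Nom}$ be its set of individual names. Fix an individual name $a$, taken from $\mathit{Nom}$ if that set is nonempty.

We use two new individuals $b_0,b_1$ as truth values. The new concept names are $\mathit{Old},\mathit{New},V_0,V_1$ and $N_o$ for $o\in\mathit{Nom}$. The new roles are $w$ and $p_E$ for each subconcept $E$ of $E_0$. Abbreviate
$$[E]_i=\exists p_E.V_i,\qquad L=\exists w.\mathit{Old},\qquad L'=\exists w.\mathit{New}.$$
The $\mathcal{EL}_\bot$ TBox $\mathcal T_{\mathcal O}$ contains all instances of the following GCIs in which the bracketed concepts and the subscripts of $p$ are subconcepts of $E_0$. Here $A$ and $r$ range over the names of $\mathcal O$, and $i,j\in\{0,1\}$.

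- **(S1)** $\mathit{Old}\sqcap\mathit{New}\sqsubseteq\bot$, $\quad L\sqsubseteq\exists p_E.\mathit{Old}$, $\quad L'\sqcap\exists p_E.\mathit{Old}\sqsubseteq\bot$, $\quad L'\sqcap\exists r.L\sqsubseteq\bot$.
- **(S2)** $[E]_0\sqcap[E]_1\sqsubseteq\bot$, $\quad[E_0]_0\sqsubseteq\bot$, $\quad[A]_1\sqsubseteq A$, $\quad[E]_i\sqsubseteq[\neg E]_{1-i}$, $\quad[E]_i\sqcap[F]_j\sqsubseteq[E\sqcap F]_{\min(i,j)}$.
- **(S3)** $L\sqcap[\exists r.E]_1\sqsubseteq\exists r.(L\sqcap[E]_1)$, $\quad\exists r.[E]_1\sqsubseteq[\exists r.E]_1$.
- **(S4)** $L\sqcap[\{o\}]_1\sqsubseteq N_o$, $\quad L'\sqcap N_o\sqsubseteq\bot$.

Both ABoxes contain $V_0(b_0)$, $V_1(b_1)$ and $w(a,b_1)$, as well as $w(o,b_1)$ and $[\{o\}]_1(o)$ for each $o\in\mathit{Nom}$. In addition, $\mathcal A_{\mathcal O}$ contains $\mathit{Old}(b_0),\mathit{Old}(b_1)$, and $\mathcal N_{\mathcal O}$ contains $\mathit{New}(b_0),\mathit{New}(b_1)$.

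By (S1) and (S4), every difference includes
$$D_0=\{\mathit{Old}(b_i),\mathit{New}(b_i)\mid i=0,1\}\cup\{N_o(o)\mid o\in\mathit{Nom}\}.$$
If nothing else changes, (S1) forces every relevant element to choose a truth value for every subconcept. It also passes this obligation on along the roles of $\mathcal O$. This gives the lower bounds in the next two theorems.

**Theorem 3.** *Under $\mathcal G^a_\sharp$, instance checking is ExpTime-complete for $\mathcal{EL}_\bot$ and for $\mathcal{ALC}$. Hardness holds in $\mathcal{EL}_\bot$ with both ABoxes and the query fixed, and with at most five changed atoms.*

**Theorem 4.** *The semantics $\mathcal G^a_\sharp$ has the expressive power of $\mathcal{ALCO}$. The translations in both directions are computable.*

This is strictly more than the power of $\mathcal{EL}_\bot$.

**Example 2.** Let $\mathcal O$ consist of $A(a)$ and
$$A\sqsubseteq(\exists r.A\sqcap\exists s.B)\sqcup(\exists r.B\sqcap\exists s.\{a\}),\qquad B\sqsubseteq\exists r.B\sqcap\exists s.B .$$
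Then $\mathcal O$ entails $(\exists r^n.\exists s.\exists r^m.\exists s.B)(a)$ iff $n\ne m$.

To see this, take any model and follow the first disjunct from $a$ for as long as it applies, say for $k\le\omega$ steps. The word $r^ns$ leads from $a$ into $B$ if $n\neq k$, and back to $a$ if $n=k$. From $B$, every word leads into $B$. This proves entailment for $n\ne m$. For $n=m$, a countermodel is a cycle labelled $r^ns$ through $a$, with all missing edges sent to a looping element in $B$.

For an $\mathcal{EL}_\bot$ KB, the words $r_1\dots r_k$ such that $(\exists r_1.\cdots\exists r_k.B)(a)$ is entailed form a regular language, by (F2). For $\mathcal O$ they do not. So Theorem 4 yields a setting whose theory is not that of any $\mathcal{EL}_\bot$ KB, whatever auxiliary names are used. ∎

An extension to $\mathcal{EL}^{++}$ is proposed in [8]. For this semantics it is impossible.

**Corollary 1.** *If TBoxes may contain unrestricted role inclusions $r_1\circ\dots\circ r_k\sqsubseteq r$, instance checking under $\mathcal G^a_\sharp$ is undecidable.*

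### 5.2 Comparing Sets of Changed Atoms

Under $\mathcal G^a_\subseteq$, optimal differences may be infinite, and optimality itself quantifies over interpretations. The definition thus only gives a $\Pi^1_2$ upper bound. A compactness argument removes one set quantifier.

**Theorem 5.** *Under $\mathcal G^a_\subseteq$, instance checking for $\mathcal{ALC}$ settings is in $\Pi^1_1$.*

**Theorem 6.** *For every $\Pi^1_1$ set $\Omega$ of positive integers there is an $\mathcal{EL}_\bot$ setting, with roles $q,h$, a concept name $B_*$ and an individual $a$, such that for all $n\geq 1$*
$$(\exists q.\exists h^n.B_*)(a)\text{ is a consequence under }\mathcal G^a_\subseteq\quad\text{iff}\quad n\in\Omega .$$
*Hence instance checking is $\Pi^1_1$-complete, even for one fixed setting.*

The construction starts from a *tiling system*. This is a finite set $\Theta$ of tiles with relations $H_h,H_v\subseteq\Theta^2$, two distinguished tiles $t_0,t_*$, and a set $W\subseteq\Theta$. A *tiling* is a map $\tau:\mathbb N^2\to\Theta$ with $\tau(0,0)=t_0$ in which horizontal neighbours are in $H_h$ and vertical neighbours are in $H_v$. It is *recurrent* if every column contains infinitely many tiles outside $W$.

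We use a concept name $B_t$ for each tile $t$, and the abbreviations
$$B_*=B_{t_*},\qquad B=\mathop{\sqcap}_{t\in\Theta}B_t,\qquad [t]=\mathop{\sqcap}_{t'\ne t}B_{t'},\qquad G=G_1\sqcap G_2 .$$
Below, $r$ ranges over $\{h,v\}$, and $\bar h,\bar v$ are two further role names. The ABoxes are
$$\begin{aligned}
\mathcal C&=\{q(a,a),\ Z(c),\ h(c,c),\ B_*(c)\},\\
\mathcal N&=\mathcal C\cup\{\mathit{New}(a)\},\\
\mathcal A&=\mathcal C\cup\{\mathit{Old}(a),\ q(a,c),\ (\exists w.G_1)(a),\ (\exists w.G_2)(a)\}\\
&\qquad\cup\{(\exists w.(\exists r.M\sqcap\exists\bar r.\bar M))(a)\mid r=h,v\}.
\end{aligned}$$
The TBox consists of the following GCIs.

- **(T1)** $\mathit{Old}\sqcap\mathit{New}\sqsubseteq\bot$, $\quad P\sqcap Q\sqsubseteq\bot$, $\quad M\sqcap\bar M\sqsubseteq\bot$.
- **(T2)** $\mathit{New}\sqcap\exists w.G_1\sqcap\exists w.G_2\sqcap\exists w.F_h\sqcap\exists w.F_v\sqsubseteq G$, for all four choices of $F_r\in\{\exists r.M,\ \exists\bar r.\bar M\}$.
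- **(T3)** $\mathit{Old}\sqcap G\sqsubseteq P$, $\quad\mathit{New}\sqcap G\sqsubseteq Q\sqcap[t_0]\sqcap\exists u.(Q\sqcap\exists h.\exists v.X)$, $\quad\mathit{Old}\sqcap\exists u.Q\sqsubseteq\bot$.
- **(T4)** $P\sqsubseteq\exists\bar r.P$, $\quad Q\sqsubseteq\exists r.Q$, $\quad P\sqcap\exists r.\top\sqsubseteq\bot$, $\quad Q\sqcap\exists\bar r.\top\sqsubseteq\bot$.
- **(T5)** $P\sqsubseteq B$, $\quad Q\sqcap B\sqsubseteq\bot$, $\quad Q\sqcap[t]\sqcap\exists r.[t']\sqsubseteq\bot$ for $(t,t')\notin H_r$.
- **(T6)** $Q\sqcap[t]\sqsubseteq S$ for $t\notin W$, $\quad Q\sqcap[t]\sqcap\exists v.S\sqsubseteq S$ for $t\in W$.
- **(T7)** $\mathit{New}\sqcap G\sqcap\exists u.(S\sqcap\exists v.\exists h.X)\sqcap\exists q.Z\sqsubseteq\bot$.

The grid is stored in the difference. Its cells are the elements that change from $P$ to $Q$, and the tile of a cell is given by the one name $B_t$ that it loses.

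The main obstacle is that both models are chosen freely. A pair can cut the grid off by sending its $r$-edge and its $\bar r$-edge to different elements, on which $\mathcal I$ and $\mathcal J$ then agree. The existential assertions of $\mathcal A$ and (T2) deal with this. Any such cut contains the difference of a small pair that retains $q(a,c)$. Similarly, (T7) allows $q(a,c)$ to be retained whenever some cell lies in an unclosed square or violates recurrence. So an optimal pair gives up $q(a,c)$ only if its difference contains a recurrent tiling.

**Proposition 2.** *For every $n\ge0$, the assertion $\alpha_n=(\exists q.\exists h^n.B_*)(a)$ fails to be a consequence of this setting under $\mathcal G^a_\subseteq$ iff some recurrent tiling has $\tau(n,0)=t_*$.*

**Corollary 2.** *Under $\mathcal G^a_\subseteq$ the following hold.*

1. *There is an $\mathcal{EL}_\bot$ setting whose consequences cannot be captured by any recursively enumerable first-order theory, even with auxiliary symbols.*
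2. *Instance checking remains undecidable if only pairs with finite difference are admitted.*

## 6 Discussion and Related Work

The algorithm of [8] takes a depth bound $k$ as input. Up to equivalence, there are finitely many concept assertions of role depth at most $k$ over a finite signature. So for the three decidable semantics we can compute an ABox containing all consequences up to depth $k$. For $\mathcal G^a_\subseteq$, Theorem 6 excludes such an algorithm even when the setting is fixed.

The closest work on these semantics concerns *DL-Lite* and concentrates on expressibility and approximation [17,25]. Falakh and Rudolph [13] obtain expressible model-based revision by fixing a finite domain. Optimal repairs [3,4] maximize the consequences that are kept and use no distance between models. We know of no earlier decidability or undecidability result for the two atom-based semantics in $\mathcal{EL}_\bot$ with general TBoxes over an infinite domain.

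Section 4 is close to known material and is included to complete the classification. Renaming the symbols that may change is used in [10], and symbol-based revision of terminologies is studied in [23]. The bounds in Theorem 1 are those that Eiter and Gottlob [12] found for Satoh's and Dalal's operators on propositional Horn formulas.

Several ideas in Section 5 come from elsewhere.

- The translation into $\mathcal{ALCO}$ adapts the treatment of ABox updates by Liu et al. [19]. The decision procedure uses type elimination [22].
- Circumscription and closed predicates are known to give $\mathcal{EL}$ nominals and disjunction [6,21].
- Fixed or minimized roles are known to cause undecidability [6,7]. Di Stefano et al. [11] proved minimal-model reasoning undecidable in $\mathcal{EL}$. Our test of a grid square with a marker $X$ follows these papers.
- Recurrent tilings are due to Harel [15].

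In the results on circumscription, chosen predicates of one model are fixed or minimized. In global revision, no predicate is protected, and atoms shared by the two models cost nothing. The new steps are the propagation of a bounded change in (S1), the exclusion of cuts by (T2), and the compactness argument for Theorem 5.

## 7 Conclusion and Future Work

We have determined the complexity of instance checking for the four global model-based semantics of adaptation in $\mathcal{EL}_\bot$, and the exact expressive power of the three decidable ones. Of the two semantics that measure change atom by atom, only Dalal's can be implemented. It costs as much as reasoning in $\mathcal{ALC}$, and its instance theories are those of $\mathcal{ALCO}$.

We have not characterized exactly which $\Pi^1_1$ theories arise under $\mathcal G^a_\subseteq$. It also remains to find restrictions on TBoxes, such as forms of acyclicity, that make this semantics decidable.

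## Appendix. Proofs of the Propositions, Theorems and Corollaries

Throughout, $\mathit{cl}$ is the set of subconcepts of the setting and of the query, if there is one.

**Proof of Proposition 1.** Take models $\mathcal I_0$ of $\langle\mathcal T,\mathcal A\rangle$ and $\mathcal J_0$ of $\langle\mathcal T,\mathcal N\rangle$. Place a disjoint union $\mathcal U$ of copies of them on $\Delta\setminus\mathit{Ind}$. Obtain $\mathcal I$ from $\mathcal U$ by adding the role assertions of $\mathcal A$ and, for each $a\in\mathit{Ind}$,

- the concept names that $a$ has in $\mathcal I_0$, and
- for each $\exists r.C\in\mathit{cl}$ true at $a$ in $\mathcal I_0$, an $r$-edge to the copy of one witness.

No edge leads from $\mathcal U$ into $\mathit{Ind}$, so the elements of $\mathcal U$ are unaffected. By induction on concepts, each $a$ satisfies the same members of $\mathit{cl}$ in $\mathcal I$ as in $\mathcal I_0$. Thus $\mathcal I\models\langle\mathcal T,\mathcal A\rangle$. Build $\mathcal J$ from $\mathcal U$, $\mathcal J_0$ and $\mathcal N$ in the same way.

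The difference has at most $2|\mathit{Ind}||\mathit{cl}|+|\mathcal A|+|\mathcal N|$ atoms. A pair with a difference of least cardinality is therefore optimal under both atom-based semantics. Optimal pairs exist under the symbol-based semantics because $\Sigma$ is finite. ∎

**Proof of Theorem 1.** Call $\Sigma_0$ *feasible* if $\mathcal K_{\Sigma_0}$ is consistent. Feasibility is preserved by supersets and is decidable in polynomial time by (F1). The result consists of the $\Sigma$-reducts of the models of the KBs $\mathcal K_{\Sigma_0}$, where $\Sigma_0$ ranges over the inclusion-minimal feasible sets, or over those of least cardinality.

To refute a query $\alpha$ under $\mathcal G^s_\subseteq$, guess $\Sigma_0$. Check that it is feasible, that no $\Sigma_0\setminus\{X\}$ with $X\in\Sigma_0$ is feasible, and that $\mathcal K_{\Sigma_0}\not\models\alpha$. Under $\mathcal G^s_\sharp$, find the least cardinality by binary search with an NP oracle, and then make one more oracle call.

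For the lower bounds we use role-free settings with $\mathcal N=\{\mathit{New}(a)\}$, in which $\mathcal A$ asserts every other concept name at $a$. The TBox contains $\mathit{Old}\sqcap\mathit{New}\sqsubseteq\bot$ and the GCIs given below. Elements other than $a$ can be left without any names. So the sets of names that $a$ has in the result are the maximal, respectively the largest, propositional models of the TBox that contain $\mathit{New}$.

Given a CNF formula with clauses $c_1,\dots,c_m$, take a name $A_\ell$ for each literal $\ell$ and the GCIs
$$\mathit{New}\sqcap A_x\sqcap A_{\neg x}\sqsubseteq\bot,\quad F\sqcap A_\ell\sqsubseteq C_j\ \ (\ell\in c_j),\quad C_j\sqsubseteq F,\quad\mathit{New}\sqcap C_1\sqcap\dots\sqcap C_m\sqsubseteq\bot .$$
A model without $F$ contains no $C_j$. It is maximal iff it encodes a total assignment and $F$ cannot be added, that is, iff it encodes a satisfying assignment. So $F(a)$ is a consequence under $\mathcal G^s_\subseteq$ iff the formula is unsatisfiable.

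Given a graph, take a name $A_x$ for each vertex and the GCI $\mathit{New}\sqcap A_x\sqcap A_y\sqsubseteq\bot$ for each edge $xy$. Then $A_x(a)$ is a consequence under $\mathcal G^s_\sharp$ iff $x$ lies in no minimum vertex cover. Membership in some minimum vertex cover is $\Theta^p_2$-complete [16], and $\Theta^p_2$ is closed under complement. ∎

**Proof of Theorem 2.** Let $\mathcal P$ be the direct product of the $\Sigma$-reducts of the canonical models of the KBs $\mathcal K_{\Sigma_0}$ that make up the result. Each $a\in\mathit{Ind}$ denotes the tuple $(a,\dots,a)$. A tuple satisfies an $\mathcal{EL}_\bot$ concept iff all its components do. So $\mathcal P\models\mathcal T$, and by (F2), $\mathcal P$ satisfies exactly the consequences of the setting.

Let $\mathcal A'$ list the atoms of $\mathcal P$, with new individual names for the unnamed tuples. Then $\mathcal P$ is a model of $\langle\mathcal T,\mathcal A'\rangle$ and maps homomorphically into every other model. Hence this KB entails exactly the $\mathcal{EL}_\bot$ concept assertions true in $\mathcal P$.

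Conversely, a consistent KB $\langle\mathcal T,\mathcal A\rangle$ has the same theory as the setting $(\mathcal T,\mathcal A,\mathcal A)$. ∎

The upper bounds in Theorems 3 and 5 rest on one lemma. A *type* is a subset of $\mathit{cl}$ that respects $\top,\bot,\sqcap,\neg$ and the GCIs of $\mathcal T$. A *label* is a pair of types. Write $\mathcal A_1=\mathcal A$ and $\mathcal A_2=\mathcal N$.

Let $D$ be a set of atoms, and let $\lambda$ give each $x\in\Delta$ a label $(\lambda_1(x),\lambda_2(x))$. An edge $r(x,y)$ is *$i$-compatible* if, for all $\exists r.C\in\mathit{cl}$, $C\in\lambda_i(y)$ implies $\exists r.C\in\lambda_i(x)$. It is *doubly compatible* if this holds for $i=1,2$. It is *$i$-usable* if it is doubly compatible, or if it is $i$-compatible and belongs to $D$. We call $\lambda$ a *$D$-labelling* if the following hold for $i=1,2$.

- **(L1)** $\lambda_1(x)$ and $\lambda_2(x)$ agree on each concept name $A$ with $A(x)\notin D$.
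- **(L2)** $C\in\lambda_i(a)$ for each $C(a)\in\mathcal A_i$, and each role assertion of $\mathcal A_i$ is $i$-usable.
- **(L3)** If $\exists r.C\in\lambda_i(x)$, then $C\in\lambda_i(y)$ for some $i$-usable edge $r(x,y)$.

**Lemma 1.** *In an $\mathcal{ALC}$ setting, the $D$-labellings are exactly the maps that record the types of all elements in a pair with difference included in $D$.*

*Proof.* Let $(\mathcal I_1,\mathcal I_2)$ be such a pair, and label each element with its two types. Every edge of $\mathcal I_i$ is $i$-compatible. If it is not in $D$, it belongs to both interpretations and is doubly compatible. So (L1)–(L3) hold.

Conversely, given a $D$-labelling, let $\mathcal I_i$ consist of the $i$-usable edges and the atoms $A(x)$ with $A\in\lambda_i(x)$. By induction, $x\in C^{\mathcal I_i}$ iff $C\in\lambda_i(x)$, for all $C\in\mathit{cl}$. The existential case uses (L3) in one direction and compatibility in the other. So $(\mathcal I_1,\mathcal I_2)$ is a pair. Outside $D$, an edge is 1-usable iff it is 2-usable. Together with (L1), this shows that the difference is included in $D$. ∎

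The next lemma concerns the construction in Section 5.1.

**Lemma 2.** *Consider $(\mathcal T_{\mathcal O},\mathcal A_{\mathcal O},\mathcal N_{\mathcal O})$.*

1. *For every countable model $\mathcal H$ of $\mathcal O$ there is a pair $(\mathcal I,\mathcal J)$ with difference $D_0$ such that the atoms of $\mathcal J$ over the names of $\mathcal O$ are those of a copy of $\mathcal H$.*
2. *If a pair $(\mathcal I,\mathcal J)$ has difference $D_0$, then $\mathcal J$ includes all atoms of some model of $\mathcal O$.*

*Proof.* (1) Place $\mathcal H$ inside $\Delta\setminus\{b_0,b_1\}$ so that it contains $a$ and each $o\in\mathit{Nom}$ denotes itself. Both interpretations get the atoms of $\mathcal H$ and $V_0(b_0),V_1(b_1)$. For each element $x$ of $\mathcal H$, both also get $w(x,b_1)$ and $p_E(x,b_i)$, where $i$ is the truth value of $E$ at $x$. Add $\mathit{Old}(b_0)$, $\mathit{Old}(b_1)$ and all $N_o(o)$ to $\mathcal I$. Add $\mathit{New}(b_0)$ and $\mathit{New}(b_1)$ to $\mathcal J$.

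In both interpretations, $[E]_i$ is the set of elements of $\mathcal H$ at which $E$ has value $i$. In $\mathcal I$, the concept $L$ denotes the domain of $\mathcal H$ and $L'$ is empty. In $\mathcal J$, the concepts $\mathit{Old}$, $L$ and $N_o$ are empty. Hence (S1)–(S4) and the ABoxes are satisfied.

(2) The two interpretations agree on all roles and on each $[E]_i$, and $\mathit{Old}^{\mathcal I}\setminus\mathit{Old}^{\mathcal J}=\{b_0,b_1\}$. Call an element *live* if it has a $w$-edge to $b_0$ or $b_1$. The individual $a$ and all members of $\mathit{Nom}$ are live. Every live element is in $L^{\mathcal I}\cap L'^{\mathcal J}$, and every element of $L^{\mathcal I}\setminus L^{\mathcal J}$ is live.

By (S1), a live $x$ has a $p_E$-successor in $\mathit{Old}^{\mathcal I}\setminus\mathit{Old}^{\mathcal J}$. So $x$ is in $[E]_0$ or $[E]_1$, and by (S2) it is in only one of them. Let $\mathcal H$ have the live elements as its domain, the edges of $\mathcal J$ between them, and $A^{\mathcal H}=\{x\text{ live}\mid x\in[A]_1\}$. By (S2), $\mathcal H\subseteq\mathcal J$.

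We show by induction that a live $x$ is in $E^{\mathcal H}$ iff it is in $[E]_1$.

- Concept names are covered by the definition, and Boolean connectives by (S2).
- The individual $o$ is in $[\{o\}]_1$ by the ABoxes. If a live $x$ is in $[\{o\}]_1$, then $N_o(x)\in\mathcal I\setminus\mathcal J$ by (S4), so $x=o$.
- If $x\in(\exists r.E)^{\mathcal H}$, then $x\in[\exists r.E]_1$ by the induction hypothesis and (S3). Conversely, let $x\in[\exists r.E]_1$. By (S3), $x$ has an $r$-successor $y\in(L\sqcap[E]_1)^{\mathcal I}$. By (S1), $y\notin L^{\mathcal J}$. So $y$ is live and $x\in(\exists r.E)^{\mathcal H}$.

Since $[E_0]_0$ is empty, $\mathcal H\models\mathcal O$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $D$ have polynomial size, and let $Y$ consist of $\mathit{Ind}$ and the elements occurring in $D$. We decide whether a $D$-labelling exists as follows.

Enumerate the exponentially many labellings of $Y$ that satisfy (L1) and (L2). For each of them, let $\Lambda$ initially contain all labels whose two types agree on concept names. Repeatedly delete from $\Lambda$ a label for which some requirement of (L3) cannot be met by a doubly compatible edge to a label in $\Lambda\cup\lambda(Y)$. Accept if the final $\Lambda$ is nonempty and each element of $Y$ can meet (L3), using usable edges into $Y$ and doubly compatible edges to labels in $\Lambda$.

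If a $D$-labelling extends the chosen labelling of $Y$, the labels it uses outside $Y$ are never deleted, so we accept. If we accept, any map from $\Delta\setminus Y$ onto $\Lambda$ completes a $D$-labelling. The test takes exponential time, and it can also impose $C\notin\lambda_2(a)$ for a query $C(a)$.

Up to renaming elements outside $\mathit{Ind}$, there are exponentially many sets $D$ within the bound of Proposition 1. Compute the least size $d$ of a set that has a labelling. By Lemma 1, $C(a)$ is a consequence iff no set $D$ of size $d$ has a labelling with $C\notin\lambda_2(a)$.

*Lower bound.* Let $\mathcal O$ be an $\mathcal{ALC}$ TBox, so that $\mathit{Nom}=\emptyset$ and $|D_0|=4$. Remove $w(a,b_1)$ from $\mathcal N_{\mathcal O}$. Every difference still includes $D_0$.

Take a new element $z$. Let both interpretations contain $V_0(b_0)$, $V_1(b_1)$, $\mathit{Old}(z)$ and all $p_E(a,z)$. Add $\mathit{Old}(b_0),\mathit{Old}(b_1),w(a,b_1)$ to $\mathcal I$, and add $\mathit{New}(b_0),\mathit{New}(b_1)$ to $\mathcal J$. The concept $L'$ and all $[E]_i$ are empty in both, so this is a pair. Its difference has five atoms, and $\mathcal J$ has no $w$-edge.

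A pair with difference $D_0$ has $w(a,b_1)\in\mathcal J$, and so it is also a pair for the original ABoxes. By Lemma 2, such a pair exists iff $\mathcal O$ is satisfiable. In that case all optimal pairs have difference $D_0$. Otherwise the five-atom pair is optimal. Hence $(\exists w.\top)(a)$ is a consequence iff $\mathcal O$ is satisfiable, and (F3) applies. ∎

**Proof of Theorem 4.** Let $\mathcal O$ be a consistent $\mathcal{ALCO}$ KB containing the names in $\sigma$. By Lemma 2(1), the optimal pairs of $(\mathcal T_{\mathcal O},\mathcal A_{\mathcal O},\mathcal N_{\mathcal O})$ are those with difference $D_0$. Let $\alpha$ be an $\mathcal{EL}_\bot$ concept assertion over $\sigma$. If $\mathcal O\models\alpha$, then $\alpha$ is a consequence by Lemma 2(2), because adding atoms and elements preserves its truth. Otherwise $\alpha$ has a countable countermodel, and Lemma 2(1) gives an optimal pair that refutes it.

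For the converse, take a setting and compute its least distance $d$. Let $Y$ consist of $\mathit{Ind}$ and $2d$ further elements, which we treat as individual names. Let $D_1,\dots,D_m$ be all sets of $d$ atoms over $Y$. Up to renaming elements outside $\mathit{Ind}$, the result consists of the models $\mathcal J$ of $\langle\mathcal T,\mathcal N\rangle$ such that $\mathcal J\ominus D_j\models\langle\mathcal T,\mathcal A\rangle$ for some $j$.

Take a new role $U$ and assert $U(x,y)$ for all $x,y\in Y$. For $Y'\subseteq Y$, write $\{Y'\}$ for the disjunction of the corresponding nominals. Fix $D=D_j$, and put $Y_A=\{x\mid A(x)\in D\}$ and $Y_{r,x}=\{y\mid r(x,y)\in D\}$. Define a translation $C\mapsto C^D$ that commutes with the Boolean connectives and satisfies
$$\begin{aligned}
A^D={}&(A\sqcap\neg\{Y_A\})\sqcup(\neg A\sqcap\{Y_A\}),\\
(\exists r.C)^D={}&(\neg\{Y\}\sqcap\exists r.C^D)\ \sqcup\ \bigsqcup_{x\in Y}\Big(\{x\}\sqcap\Big(\exists r.(C^D\sqcap\neg\{Y_{r,x}\})\\
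&\qquad\sqcup\bigsqcup_{y\in Y_{r,x}}\big(\neg\exists r.\{y\}\sqcap\exists U.(\{y\}\sqcap C^D)\big)\Big)\Big).
\end{aligned}$$
By induction, $C^D$ has the same extension in $\mathcal J$ as $C$ has in $\mathcal J\ominus D$. Translate a role assertion $r(x,y)$ of $\mathcal A$ into $(\neg\exists r.\{y\})(x)$ if it is in $D$, and leave it unchanged otherwise.

Write $\mathcal T$, $\mathcal N$ and the $D_j$-translations of $\mathcal T$ and $\mathcal A$ as one GCI $\top\sqsubseteq E_j$. Fix $a\in\mathit{Ind}$. Let $\mathcal O$ consist of the assertions about $U$, disjointness axioms for new concept names $H_1,\dots,H_m$, and
$$\top\sqsubseteq\bigsqcup_{j}\big(E_j\sqcap\exists U.(\{a\}\sqcap H_j)\big).$$
In a model of $\mathcal O$, all elements satisfy the disjunct for the same $j$.

Every member of the result expands, after renaming, to a model of $\mathcal O$ in which $U$ is the total relation. Conversely, a countable model of $\mathcal O$ gives two interpretations with difference $D_j$. Adding the same disjoint, countably infinite model of $\mathcal T$ to both turns them into an optimal pair. This does not affect $\mathcal{EL}_\bot$ assertions about $\mathit{Ind}$. So the two theories coincide. ∎

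**Proof of Corollary 1.** Add the same role inclusions, over the roles of $\mathcal O$, to $\mathcal O$ and to $\mathcal T_{\mathcal O}$. Lemma 2 remains valid: part (1) adds no edges for these roles, and part (2) passes to an induced subgraph. The five-atom pair has no such edges. So the reduction in Theorem 3 applies to $\mathcal{ALC}$ with role inclusions.

Satisfiability in that logic is undecidable [5], as can also be seen directly. Take two context-free grammars without empty rules, with disjoint nonterminals and start symbols $s_1,s_2$. Read each grammar rule as a role inclusion. Add $\top\sqsubseteq\exists e.\top$ for each terminal $e$, and $\top\sqsubseteq\exists g.(\forall s_1.A\sqcap\forall s_2.\neg A)$.

A word in both languages makes this TBox unsatisfiable. If the languages are disjoint, the tree of all terminal words gives a model. In it, each nonterminal follows the words it derives, $g$ points to the root, and $A$ is the first language. ∎

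**Proof of Theorem 5.** Call $D$ *locally finite* if each element is the source of finitely many edges of $D$.

The difference of an optimal pair is locally finite. Indeed, choose in $\mathcal I$ one witnessing edge for each element and each existential restriction in $\mathit{cl}$ that it satisfies. Suppose an edge of $\mathcal I\setminus\mathcal J$ is neither chosen nor asserted in $\mathcal A$. Deleting it from $\mathcal I$ changes the extension of no concept in $\mathit{cl}$, and it reduces the difference. This contradicts optimality. The same argument applies to $\mathcal J\setminus\mathcal I$.

Now let $D$ be locally finite. For a finite $Y\subseteq\Delta$, let (L3$_Y$) be (L3) with the extra demand that $y\in Y$ or $r(x,y)\in D$. Every $D$-labelling satisfies (L3$_Y$) for some finite $Y$. To see this, let $Y$ contain one element for each label that is used. A witnessing edge outside $D$ is doubly compatible, so it can be redirected to the element of $Y$ with the same label.

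For fixed $Y$, each instance of (L1), (L2) and (L3$_Y$) constrains the labels of finitely many elements. There are finitely many labels. By compactness, these constraints have a solution iff every finite subset of them has one. The finite set of $D$-successors of an element is arithmetically definable from $D$. So, for locally finite $D$, the statement "there is a $D$-labelling" is arithmetical in $D$, uniformly in the setting.

By Lemma 1, an assertion $\alpha$ is not a consequence iff there exist $\mathcal I,\mathcal J$ such that

- $(\mathcal I,\mathcal J)$ is a pair and $\mathcal J\not\models\alpha$,
- $D=\mathcal I\ominus\mathcal J$ is locally finite, and
- there is no $\beta\in D$ for which a $(D\setminus\{\beta\})$-labelling exists.

All three conditions are arithmetical in $\mathcal I$ and $\mathcal J$. So non-consequence is $\Sigma^1_1$. ∎

**Proof of Proposition 2.** Write $\varphi$ for the atom $q(a,c)$. The four existential assertions of $\mathcal A$ are witnessed by the following *gadgets*, for $i=1,2$ and $r=h,v$:
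$$\{w(a,x),\ G_i(x)\}\qquad\text{and}\qquad\{w(a,x),\ r(x,y),\ M(y),\ \bar r(x,y'),\ \bar M(y')\}\quad(y\ne y').$$
The set $\mathcal C\cup\{\mathit{Old}(a),\varphi\}$, together with the four gadgets on distinct new elements, is a model of $\langle\mathcal T,\mathcal A\rangle$. The set $\mathcal N$ itself is a model of $\langle\mathcal T,\mathcal N\rangle$. So we have a setting. Every difference contains $\mathit{Old}(a)$ and $\mathit{New}(a)$.

**(The only-if direction.)** Let $(\mathcal I,\mathcal J)$ be optimal, with difference $D$ and $\mathcal J\not\models\alpha_n$. Because of the loop at $c$, we have $\varphi\notin\mathcal J$, so $\varphi\in D$. By optimality,
$$\text{no pair has a difference included in }D\setminus\{\varphi\}.\tag{$*$}$$

*Step 1: $a\in G^{\mathcal J}$.* The role $q$ occurs in $\mathcal T$ only at the top level of (T7). If $a\notin G^{\mathcal J}$, then $\mathcal J\cup\{\varphi\}$ is still a model of $\langle\mathcal T,\mathcal N\rangle$. This contradicts $(*)$.

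*Step 2: $D$ contains no atom $G_i(x)$, and no two atoms $r(x,y),\bar r(x,y')$ with $y\ne y'$.* Suppose it does, and call this atom or these two atoms *offending*. They are not in $\mathcal C$, because $\mathcal C\subseteq\mathcal I\cap\mathcal J$.

Let $\mathcal I'$ consist of $\mathcal C$, $\mathit{Old}(a)$, $\varphi$ and the four gadgets. Place the relevant gadget on the offending atoms, and the other three on distinct new elements. Obtain $\mathcal J'$ by deleting the offending atoms and replacing $\mathit{Old}(a)$ with $\mathit{New}(a)$.

In both interpretations, (T1) holds, and $P,Q,G$ are empty. So (T3)–(T7) hold vacuously, as does (T2) in $\mathcal I'$. We check that $a$ does not satisfy the left side of (T2) in $\mathcal J'$.

- If $G_i(x)$ is offending, then $G_i$ is empty.
- Otherwise $\bar r$ is empty, and the only $r$-edge that can remain is $h(c,c)$. This edge leads from a $w$-successor of $a$ into $M$ only if $x=y=c$. But then it would itself be offending.

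So $(\mathcal I',\mathcal J')$ is a pair. Its difference consists of $\mathit{Old}(a)$, $\mathit{New}(a)$ and the offending atoms, which contradicts $(*)$.

*Step 3: the cells.* Put $\Gamma=P^{\mathcal I}\cap Q^{\mathcal J}$ and call its members *cells*. By Steps 1 and 2, $a\in G^{\mathcal I}$, so $a\in\Gamma$ by (T3).

Let $x\in\Gamma$. By (T1), $P(x),Q(x)\in D$. By (T4), $x$ has an $\bar r$-successor in $P^{\mathcal I}$ in $\mathcal I$, and an $r$-successor in $Q^{\mathcal J}$ in $\mathcal J$. Also by (T4), all $\bar r$-edges from $x$ in $\mathcal I$ and all $r$-edges from $x$ in $\mathcal J$ lie in $D$. By Step 2 they all have the same target. We denote it by $r(x)$. It is again a cell.

*Step 4: commutation and recurrence.* Let $S_0$ be the least subset of $\Gamma$ that contains each cell $x$ satisfying one of these conditions:

- $x\in[t]^{\mathcal J}$ for some $t\notin W$;
- $x\in[t]^{\mathcal J}$ for some $t\in W$, and $v(x)\in S_0$.

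We claim that every cell $z$ satisfies $z\in S_0$ and $h(v(z))=v(h(z))$. Suppose $z$ does not. Modify the pair as follows, leaving everything else unchanged.

- In $\mathcal I$, set $\mathit{Old}=\{a\}$, $P=\Gamma$ and $\mathit{New}=Q=\emptyset$.
- In $\mathcal J$, set $\mathit{New}=\{a\}$, $Q=\Gamma$ and $\mathit{Old}=P=\emptyset$, and add $\varphi$.
- In both, set $u=\{(a,z)\}$, $X=\{v(h(z))\}$ and $S=S_0$.

The ABoxes still hold. The GCIs (T1), (T2) and (T5) are inherited, since the names $\mathit{Old},\mathit{New},P,Q$ have only shrunk and occur there only on the left. (T3) holds because $a$ and $z$ are cells and $a\in[t_0]^{\mathcal J}$. (T4) holds by Step 3, and (T6) by the definition of $S_0$. (T7) holds because the only $u$-successor of $a$ is $z$, which does not satisfy $S\sqcap\exists v.\exists h.X$. The new difference is included in $D\setminus\{\varphi\}$, which contradicts $(*)$.

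*Step 5: the tiling.* By Step 4, each cell belongs to $[t]^{\mathcal J}$ for some $t$. This tile is unique, since $Q\sqcap B\sqsubseteq\bot$. Let $\tau(i,j)$ be the tile of $h^i(v^j(a))$. Commutation, (T3) and (T5) show that $\tau$ is a tiling. Since $S_0=\Gamma$, iterating $v$ from any cell reaches a tile outside $W$. So $\tau$ is recurrent.

Finally, $q(a,a)\in\mathcal J$ and $\mathcal J\not\models\alpha_n$ imply $h^n(a)\notin B_*^{\mathcal J}$. Hence $\tau(n,0)=t_*$.

**(The if direction.)** Let $\tau$ be a recurrent tiling with $\tau(n,0)=t_*$. Identify $\mathbb N^2$ with a co-infinite set $\Gamma\subseteq\Delta\setminus\{c\}$, so that $(0,0)=a$. Let $h$ and $v$ be the two successor functions of the grid. Define a pair as follows, where $x$ ranges over $\Gamma$.

- Both interpretations contain $\mathcal C$, the four gadgets on distinct new elements, $G_1(a)$, $G_2(a)$, $u(a,a)$, $X(v(h(a)))$, $S(x)$, and $B_t(x)$ for $t\ne\tau(x)$.
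- Only $\mathcal I$ contains $\mathit{Old}(a)$, $\varphi$, $P(x)$, $B_{\tau(x)}(x)$ and $\bar r(x,r(x))$.
- Only $\mathcal J$ contains $\mathit{New}(a)$, $Q(x)$ and $r(x,r(x))$.

The ABoxes and (T1)–(T6) hold by construction. (T7) holds because $\mathit{New}$ is empty in $\mathcal I$, and $a$ has no $q$-successor in $Z$ in $\mathcal J$. Moreover, $\mathcal J\not\models\alpha_n$. Let $D$ be the difference, which consists of the atoms in the last two items.

To prove optimality, let $(\mathcal I',\mathcal J')$ be a pair with difference $D'\subseteq D$. Its components agree on $w,u,G_1,G_2,M,\bar M$. Since $\mathcal I'\models\mathcal A$, it contains four gadgets, where $y\ne y'$ follows from (T1). The two gadgets for $G_1,G_2$ are also contained in $\mathcal J'$. For each $r$, the set $D$ does not contain both $r(x,y)$ and $\bar r(x,y')$, so one of these edges is in $\mathcal J'$. By (T2), $a\in G^{\mathcal J'}=G^{\mathcal I'}$. By (T3), $a\in P^{\mathcal I'}\cap Q^{\mathcal J'}$.

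Suppose $x\in\Gamma$ lies in $P^{\mathcal I'}\cap Q^{\mathcal J'}$. By (T4), it has $\bar r$-edges in $\mathcal I'$ and $r$-edges in $\mathcal J'$, and all of them lie in $D'$. So they all lead to $r(x)$, and $r(x)\in P^{\mathcal I'}\cap Q^{\mathcal J'}$. By induction this holds throughout $\Gamma$. Thus $D'$ contains all the atoms $P(x)$, $Q(x)$, $r(x,r(x))$ and $\bar r(x,r(x))$.

By (T5), each $x\in\Gamma$ is in $B^{\mathcal I'}\setminus B^{\mathcal J'}$. Therefore $B_{\tau(x)}(x)\in D'$ and $x\in[\tau(x)]^{\mathcal J'}$. Recurrence and (T6) now give $\Gamma\subseteq S^{\mathcal J'}$.

By (T3), $a$ has a $u$-successor $z\in(Q\sqcap\exists h.\exists v.X)^{\mathcal J'}$, and $z\notin Q^{\mathcal I'}$. So $Q(z)\in D$, which means $z\in\Gamma$. Then $h(v(z))=v(h(z))\in X^{\mathcal J'}$, and so $z\in(S\sqcap\exists v.\exists h.X)^{\mathcal J'}$. Since $Z(c)\in\mathcal N$, (T7) forces $\varphi\notin\mathcal J'$. Hence $D'=D$, and $(\mathcal I,\mathcal J)$ is optimal. ∎

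**Proof of Theorem 6.** We use Harel's encoding of recurring computations [15]. By Kleene's normal form, there is a decidable relation $R$ such that $n\notin\Omega$ iff some $f:\mathbb N\to\mathbb N$ satisfies $R(n,\langle f(0),\dots,f(m)\rangle)$ for all $m$.

Take a nondeterministic Turing machine with a one-way infinite tape. On input $1^{n-1}{*}$, written to the right of an end marker, it guesses the values of $f$ one at a time and tests $R$ after each guess. After each successful test it visits the end marker in a state $q_+$ that is used nowhere else. It halts after a failed test. So it has a run that visits $q_+$ infinitely often iff $n\notin\Omega$.

Encode runs by tilings in the standard way, with one row per step and with separate tiles for row 0 and for column 0. The tile $t_0$ and the relation $H_h$ force row 0 to spell out an initial configuration on some input $1^{n-1}{*}$, or on an infinite sequence of 1s. Let $t_*$ be the tile for $*$ in row 0. Let $W$ consist of the tiles of column 0 that do not carry $q_+$.

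Then a recurrent tiling with $\tau(n,0)=t_*$ exists iff $n\notin\Omega$. Proposition 2 gives the first claim. Completeness follows by taking a $\Pi^1_1$-complete set $\Omega$ and applying Theorem 5. ∎

**Proof of Corollary 2.** (1) A recursively enumerable first-order theory has a recursively enumerable set of consequences. A $\Pi^1_1$-complete set is not recursively enumerable.

(2) A finite difference is minimal among finite differences iff it is minimal among all differences. Take $W=\emptyset$, $t_*=t_0$ and the query $\alpha_0$.

If an optimal pair with finite difference refutes $\alpha_0$, then the set $\Gamma$ in Step 3 is finite. It carries two commuting functions and a compatible assignment of tiles. Both functions have eventually periodic powers, so we obtain a doubly periodic tiling of the plane.

Conversely, a doubly periodic tiling of the plane gives a tiled finite torus. If $t_0$ occurs in it, the if direction of Proposition 2 works unchanged with this torus as $\Gamma$, and the difference is finite.

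By trying each tile as $t_0$, an algorithm for instance checking would decide whether a tile set has a doubly periodic tiling. That problem is undecidable [14]. ∎
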